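# The Second-Order Minimax Mean Squared Prediction Error of a Small Area Mean Under a Semi-Parametric Fay-Herriot Model with Non-Negative Sampling Kurtosis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Lahiri and Rao (2024) approximated the mean squared prediction error (MSPE) of two empirical best linear unbiased predictors (EBLUPs) when only the variances and kurtoses of the sampling errors are known. We determine how far any predictor can improve on them in the worst case. With $m$ areas, we assume independent errors, sampling variances bounded away from zero and infinity, bounded non-negative sampling kurtoses, sixth moments of the sampling errors of order $o(m)$, leverages of order $m^{-1}$, and a variance component in a bounded interval. We then find the minimax MSPE explicitly, up to $o(m^{-1})$. The lower bound applies to all predictors. It is attained by a modified EBLUP that gives the area's own squared residual half weight when estimating the variance component. This guarantee is uniform over the distribution of the random effects and requires no moment of that distribution beyond the variance.

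*Some key words:* Empirical Bayes; Kurtosis; Minimax Lower Bound; Variance Components.

## 1. INTRODUCTION

Fay and Herriot (1979) improved survey estimates of income for small places by shrinking them towards a regression fit. In their model the direct estimator of the $i$th area mean $\theta_i$ is $Y_i=\theta_i+e_i$, and $\theta_i=x_i'\beta+v_i$, $i=1,\dots,m$. The sampling errors $e_i$ are normal with known variances $D_i$, and the random effects $v_i$ are normal with unknown variance $\psi$. An EBLUP is obtained by substituting an estimator of $\psi$ in the best linear unbiased predictor.

The choice of that estimator affects the MSPE at order $m^{-1}$. Under normality, this term was found by Prasad and Rao (1990) for a simple moment estimator, by Datta, Rao and Smith (2005) for the Fay-Herriot moment estimator, and by Datta and Lahiri (2000) for likelihood methods such as REML. Lahiri and Rao (1995) allowed non-normal random effects with $8+\delta$ moments. Chen, Lahiri and Rao (2024), hereafter CLR, also allowed non-normal sampling errors of known kurtosis. They found a cross-product term of either sign in the MSPE, and observed that the usual ordering of the variance estimators can fail. Kubokawa et al. (2021) gave the asymptotic variance and bias of a general class of estimators of $\psi$ without normality. See Rao and Rao (2026) for a review.

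These papers evaluate particular procedures. When the parameters are known, the linear predictor is minimax among distributions with given variances (Schwarz, 1987; see also Malinovsky and Rinott, 2010), but this settles only the leading term of the MSPE. The second-order cost in the balanced normal model is classical (Efron and Morris, 1973). Regret bounds in nonparametric empirical Bayes, such as those of Polyanskiy and Wu (2021), take the sampling distribution to be fully known. What second-order term can be guaranteed when only the sampling variances and kurtoses are known? Can anything be guaranteed when the random effects have arbitrarily large, or infinite, kurtosis?

Section 2 specifies the model and rearranges the CLR approximation. Section 3 gives a lower bound for every predictor when the sampling kurtoses are non-negative, and Section 4 gives a predictor that attains it. Section 5 compares the bound with the two EBLUPs of CLR, and Section 6 discusses its scope. Proofs are in the Appendix.

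## 2. THE SEMI-PARAMETRIC MODEL AND THE MSPE OF EBLUP

Consider the model
$$Y_j=\theta_j+e_j,\qquad \theta_j=x_j'\beta+v_j,\qquad j=1,\dots,m,\tag{1}$$
in which all the $v_j$ and $e_j$ are independent. The $v_j$ have a common distribution with mean zero and variance $\psi$. The error $e_j$ has mean zero, known variance $D_j$ and known kurtosis $\kappa_{ej}=Ee_j^4/D_j^2-3$. Let $X$ be the $m\times p$ matrix with rows $x_j'$. We use the following conditions.

(r.1) $0<D_L\le D_j\le D_U<\infty$ and $0\le\kappa_{ej}\le\kappa_U<\infty$.

(r.2) $p$ is fixed, $X$ has rank $p$, and $\max_jx_j'(X'X)^{-1}x_j=O(m^{-1})$.

(r.3) $\max_jEe_j^6\le M_m$, for a given sequence with $M_m\to\infty$ and $M_m=o(m)$.

Fix $\Psi=[\psi_1,\psi_2]$ with $0\le\psi_1<\psi_2<\infty$. Let $\mathcal P$ be the set of all models (1) with $\beta\in\mathbb R^p$ and $\psi\in\Psi$ that satisfy (r.3). There is no further condition on the random effects.

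Write $s_j=\psi+D_j$, $\Sigma=\mathrm{diag}(s_1,\dots,s_m)$ and
$$g_{1i}=\frac{\psi D_i}{s_i},\qquad g_{2i}=\frac{D_i^2}{s_i^2}\,x_i'(X'\Sigma^{-1}X)^{-1}x_i .$$
Here $g_{1i}$ is the MSPE of the best linear predictor when $\beta$ and $\psi$ are known. Under their regularity conditions, which include $E|v_j|^{8+\delta}<\infty$, CLR (Result 1) give the MSPE of the EBLUP as $g_{1i}+g_{2i}+g_{3i}+2g_{4i}+o(m^{-1})$, where
$$g_{3i}=\frac{D_i^2}{s_i^3}\sum_jw_j^2(2s_j^2+\psi^2\kappa_v+D_j^2\kappa_{ej}),\qquad g_{4i}=\frac{D_i^2}{s_i^3}\,w_i\psi(D_i\kappa_{ei}-\psi\kappa_v).$$
In these formulas $\kappa_v$ is the kurtosis of the random effects. The weights $w_j$ sum to one. They are equal for the Prasad-Rao (PR) estimator of $\psi$, and proportional to $s_j^{-1}$ for the Fay-Herriot (FH) estimator.

Define
$$V_{ij}(\psi)=2(\psi+D_j)^2+\psi D_i\kappa_{ei}+D_j^2\kappa_{ej}.\tag{2}$$
Then
$$g_{3i}+2g_{4i}=\frac{D_i^2}{s_i^3}\Big[\sum_jw_j^2V_{ij}+\Big(2w_i-\sum_jw_j^2\Big)\psi(D_i\kappa_{ei}-\psi\kappa_v)\Big].\tag{3}$$

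We use (3) only for motivation and comparison. It suggests that the unknown $\kappa_v$ can be removed by choosing $w_i=\frac12\sum_jw_j^2$. When the other weights are equal, area $i$ then counts about half as much as any other area. A change in this single weight has a negligible effect on the first sum in (3), which is minimized by $w_j\propto V_{ij}^{-1}$.

## 3. LOWER BOUND ON MSPE

The preceding argument leads to
$$g_{3i}^*=\frac{D_i^2}{(\psi+D_i)^3}\Big\{\sum_{j=1}^m\frac1{V_{ij}(\psi)}\Big\}^{-1},\qquad MSPE_i^*(\psi)=g_{1i}+g_{2i}+g_{3i}^*.\tag{4}$$
The first result shows that no predictor can guarantee less. A predictor here is any measurable function of $Y=(Y_1,\dots,Y_m)'$. It may depend on $X$, $\Psi$ and all the $D_j$ and $\kappa_{ej}$.

**Result 1:** Under model (1) and conditions (r.1)–(r.3),
$$\liminf_{m\to\infty}\ m\,\min_i\ \inf_{\hat\theta_i}\ \sup_{\mathcal P}\ \big\{E(\hat\theta_i-\theta_i)^2-MSPE_i^*(\psi)\big\}\ \ge\ 0 .$$

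Since $\Psi$ may be arbitrarily short, the bound is local in $\psi$. It does not rely on infinite moments. For every $\epsilon>0$, the proof gives the lower bound $-\epsilon$ using only symmetric distributions whose moments of each order are bounded in $m$. In these models, areas with the same $(D_j,\kappa_{ej})$ have the same error distribution.

In the proof, $v_i$ and $e_i$ are distributed as increments of one Lévy process over times $\psi$ and $D_i$. This gives $\psi\kappa_v=D_i\kappa_{ei}$, so that $g_{4i}=0$. It also makes the best predictor linear, by the known matching condition on characteristic functions; see Akyol, Viswanatha and Rose (2012). We vary the jump rates with $\psi$ so that every sampling variance and kurtosis stays fixed, while area $j$ supplies Fisher information about $\psi$ of at most about $V_{ij}^{-1}$. The argument behind the van Trees inequality (Gill and Levit, 1995) then applies.

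## 4. A SECOND-ORDER MINIMAX EBLUP

The expansion behind (3) cannot give a uniform upper bound. Part of $\psi$ may be carried by random effects so rare that they seldom occur in the sample, so $\psi$ is not even uniformly consistently estimable over $\mathcal P$. We therefore combine the half weight with a rule for large residuals.

Put $L=m^{3/8}$, $\eta=1/\log m$ and $n=\lceil m^{3/4}\rceil$. Without looking at $Y$, choose a pilot set $A$ of $n$ areas other than $i$ such that
$$\sum_{j\in A}x_jx_j'\succeq \frac n{2m}X'X .$$
By (r.2) and Chebyshev's inequality, a simple random sample has this property with probability tending to one. Let $J$ consist of the areas outside $A\cup\{i\}$.

1. From $A$, compute the ordinary least squares estimator $\tilde\beta$. With $\tilde r_j=Y_j-x_j'\tilde\beta$, let $\tilde\psi=\max\{0,\,n^{-1}\sum_{j\in A}(\tilde r_j^2-D_j)\}$.

2. From $J$, compute the weighted least squares estimator $\hat\beta$ with weights $(\tilde\psi+D_j)^{-1}$. Take $w_j\propto V_{ij}(\tilde\psi)^{-1}$ with $\sum_{j\in J}w_j=1$, and let
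$$W=\sum_{j\in J}w_j^2,\qquad \hat\psi=\max\Big\{0,\ \sum_{j\in J}w_j\big[\min(\tilde r_j^2,L^2)-D_j\big]\Big\}.$$

3. Let $N$ be the event $\max_{j\in J}|\tilde r_j|\le L/2$. Put $\omega=(1+\eta)W/2$ on $N$, and $\omega=(\hat\psi+D_i)/L^2$ otherwise.

With $r_i=Y_i-x_i'\hat\beta$, the half-weight EBLUP is
$$\hat\theta_i^{H}=Y_i-\frac{D_i}{D_i+\hat\psi_i}\,r_i,\qquad \hat\psi_i=\hat\psi+\omega r_i^2.\tag{5}$$
It does not depend on $\Psi$ or $M_m$, and it does not estimate $\kappa_v$.

Area-specific variance estimators were used for other purposes by Hirose and Lahiri (2018). Reduced shrinkage of outlying observations goes back to Efron and Morris (1972). In regression, Forster and Warmuth (2002) obtained a distribution-free comparison with the best linear predictor by a nonlinear adjustment at the point being predicted.

**Result 2:** Under model (1) and conditions (r.1)–(r.3), the following hold.

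(i) $\displaystyle\limsup_{m\to\infty}\ m\,\max_i\ \sup_{\mathcal P}\ \big\{E(\hat\theta_i^H-\theta_i)^2-MSPE_i^*(\psi)\big\}\le0.$

(ii) If also $\psi_1>0$ and the sixth moments of the $v_j$ and $e_j$ are bounded, then
$$E(\hat\theta_i^H-\theta_i)^2=MSPE_i^*(\psi)+o(m^{-1}).$$

Results 1 and 2(i) together give
$$\inf_{\hat\theta_i}\ \sup_{\mathcal P}\ \big\{E(\hat\theta_i-\theta_i)^2-g_{1i}-g_{2i}-g_{3i}^*\big\}=o(m^{-1}).\tag{6}$$

Part (ii) complements the robustness result of Lahiri and Rao (1995). There $\kappa_v$ cancels from the MSPE estimator but remains in the MSPE. For (5), it cancels from the MSPE itself.

When all $\kappa_{ej}=0$, we have $g_{3i}^*=2D_i^2s_i^{-3}(\sum_js_j^{-2})^{-1}$, which is the REML term of Datta and Lahiri (2000). Thus, to second order, the accuracy that REML has under normality can be guaranteed for every random effects distribution with variance in $\Psi$.

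In the balanced case the bound also holds for the total over areas.

**Result 3:** Suppose that (r.1)–(r.3) hold, with $D_j=D$ and $\kappa_{ej}=\kappa_e$ fixed. Then
$$\lim_{m\to\infty}\ \inf_{\hat\theta_1,\dots,\hat\theta_m}\ \sup_{\mathcal P}\ \sum_{i=1}^m\big\{E(\hat\theta_i-\theta_i)^2-g_{1i}\big\}=\frac{D^2}{\psi_1+D}\Big(p+2+\frac{D\kappa_e}{\psi_1+D}\Big).$$

For $\psi_1=0$ the limit is $(p+2+\kappa_e)D$. One unit of sampling kurtosis then costs exactly as much as one more regression coefficient. In the balanced case the weights $w_j$ are equal, so (5) attains the limit without knowledge of $\kappa_e$.

## 5. NUMERICAL COMPARISON

For the PR method, $2w_i-\sum_jw_j^2=m^{-1}$. Taking $\kappa_v=-2$ in (3) shows that its second-order term exceeds $g_{3i}^*$ by at least
$$\frac{D_i^2\,\psi\,(D_i\kappa_{ei}+2\psi)}{m\,s_i^3}.$$
It therefore fails to attain (6), even in the balanced normal-error case.

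For the FH method, (3) increases without bound in $\kappa_v$ whenever
$$\frac{2}{s_i}<\frac{\sum_js_j^{-2}}{\sum_js_j^{-1}}.\tag{7}$$

Table 1 evaluates (3) and (4) for the designs used by CLR, in which $\psi=1$. The balanced design has $D_j=1$. The unbalanced design has five equal groups $G_1,\dots,G_5$ with $D_j=2.0,\,0.6,\,0.5,\,0.4,\,0.2$. Condition (7) holds narrowly in $G_1$, where its two sides are $0.667$ and $0.678$. In the two groups shown, the worst-case PR term is about twice the minimax term.

## 6. DISCUSSION

The bound concerns the worst case. At a particular distribution for which the best predictor is nonlinear, a predictor can have MSPE below $g_{1i}$. Result 1 shows that no improvement on (4) of order $m^{-1}$ can be guaranteed from the sampling variances and kurtoses alone. It does not cover models in which the sampling distributions are fully specified.

Non-negative sampling kurtosis includes all the distributions simulated by CLR. Negative kurtosis is left open, and the answer there may have a different form. In the balanced case with $D\kappa_e<-2\psi$, for example, (3) lies below $g_{3i}^*$ for every $\kappa_v\ge-2$ when $\psi>0$.

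The pilot set and the values of $L$ and $\eta$ were chosen to permit a uniform proof. We make no claim about the performance of (5) for small $m$.

## APPENDIX

Reparametrize so that $X'X=mI$. Then $\|x_j\|$ is bounded, by (r.2). Put $\varepsilon_j=v_j+e_j$. Unless stated otherwise, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $p$, $\Psi$ and the constants in (r.1) and (r.2). We take $m$ large.

### *Proof of Result 1*

Fix $\psi_*$ in the interior of $\Psi$ and a large number $a$. In this proof constants may depend on $\psi_*$ but not on $a$, and $o(1)$ refers to $m\to\infty$ with $a$ fixed.

*Step 1: a family of models.* For $k_1,k_2\ge0$, let $\Lambda(d,k_1,k_2)$ be the law of $Z+aP_1+a^2P_2$, where the three terms are independent and:

- $Z\sim N(0,\,d-k_1a^{-2}-k_2a^{-4})$;
- $P_1$ is a sum of a Poisson$(k_1a^{-4})$ number of independent fair signs;
- $P_2$ is a sum of a Poisson$(k_2a^{-8})$ number of independent fair signs.

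This law is symmetric, with variance $d$ and fourth cumulant $k_1+k_2$. Its log characteristic function is linear in $(d,k_1,k_2)$.

Let $\psi$ range over $I_a=[\psi_*-a^{-8},\psi_*+a^{-8}]\subset\Psi$. Put $\alpha=D_i\kappa_{ei}$. Put $\gamma_j=0$ if $(D_j,\kappa_{ej})=(D_i,\kappa_{ei})$, and $\gamma_j=a^{-1}$ otherwise. Define
$$\pi_j=1-\frac1a+\frac{a^2(\psi-\psi_*)}{V_{ij}(\psi_*)},\qquad K_j=\psi\alpha+D_j^2\kappa_{ej}+2\gamma_j^4 .$$
With independent fair signs $\xi_j$, take $e_j=\gamma_j\xi_j+e_j^\circ$ and
$$v_j\sim\Lambda\big(\psi,\ \psi\alpha\pi_i,\ \psi\alpha(1-\pi_i)\big),$$
$$e_j^\circ\sim\Lambda\big(D_j-\gamma_j^2,\ K_j\pi_j-\psi\alpha\pi_i,\ K_j(1-\pi_j)-\psi\alpha(1-\pi_i)\big).$$

These laws exist for large $a$. The normal variances are positive, and $\pi_j=1-a^{-1}+O(a^{-6})$. If $\gamma_j=0$, then $\pi_j=\pi_i$ and $e_j\sim\Lambda(D_i,D_i\alpha\pi_i,D_i\alpha(1-\pi_i))$. If $\gamma_j=a^{-1}$, the last two arguments for $e_j^\circ$ are at least $2a^{-5}-O(a^{-6})>0$.

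A fair sign has fourth cumulant $-2$. Hence $e_j$ has variance $D_j$ and fourth cumulant $K_j-\psi\alpha-2\gamma_j^4=D_j^2\kappa_{ej}$ for every $\psi\in I_a$. For fixed $a$, the moments of each order are bounded. So all these models belong to $\mathcal P$ for large $m$.

The characteristic functions of $v_i$ and $e_i$ are $\exp(\psi\zeta)$ and $\exp(D_i\zeta)$ for the same function $\zeta$. Differentiating them gives
$$E\big[(D_iv_i-\psi e_i)\exp(\sqrt{-1}\,t\varepsilon_i)\big]=0\quad\text{for all }t.$$
Thus $E(D_iv_i-\psi e_i\mid\varepsilon_i)=0$, and
$$\theta_i^B:=E(\theta_i\mid Y)=Y_i-\frac{D_i}{s_i}(Y_i-x_i'\beta).$$
Every predictor therefore satisfies
$$E(\hat\theta_i-\theta_i)^2=g_{1i}+E(\hat\theta_i-\theta_i^B)^2.\tag{A.1}$$

*Step 2: Fisher information.* The last term of (A.1) involves only $Y$ and the parameters. Since $v_j+e_j^\circ\sim\Lambda(s_j-\gamma_j^2,K_j\pi_j,K_j(1-\pi_j))$, we may represent
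$$Y_j=(x_j'\beta+Z_j)+aP_{1j}+a^2P_{2j}+\gamma_j\xi_j.$$
Enlarge the data of area $j$ to consist of $x_j'\beta+Z_j$, the two Poisson counts and all the signs. Then $Y_j$ is a parameter-free function of the enlarged data.

We have $V_{ij}=2s_j^2+K_j+O(a^{-4})$. The variance $\sigma_j^2$ of $Z_j$ therefore satisfies
$$\sigma_j^2=s_j+O(a^{-2}),\qquad \partial_\psi\sigma_j^2=1-\frac{K_j}{V_{ij}}+O(a^{-2})=\frac{2s_j^2}{V_{ij}}+O(a^{-2}).$$
The normal observation has information $(\partial_\psi\sigma_j^2)^2/(2\sigma_j^4)=2s_j^2/V_{ij}^2+O(a^{-2})$ about $\psi$.

A Poisson count with mean $\mu$ has information $\mu(\partial_\psi\log\mu)^2$. If $K_j=0$, the counts vanish for all $\psi$. Otherwise $0\le\partial_\psi\log K_j\le1/\psi$, and the two counts contribute
$$\frac{K_j\pi_j}{a^4}\Big\{\frac{a^2}{\pi_jV_{ij}}+O(1)\Big\}^2=\frac{K_j}{V_{ij}^2}+O(a^{-1})\qquad\text{and}\qquad\frac{K_j(1-\pi_j)}{a^8}\,O(a^6)=O(a^{-3}).$$
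The signs contribute nothing. The information in area $j$ is thus
$$V_{ij}^{-1}+O(a^{-1})\ \text{ for }\psi,\qquad x_jx_j'/\sigma_j^2\ \text{ for }\beta.\tag{A.2}$$

*Step 3: a Bayes bound.* Give $\psi$ and the coordinates of $\beta$ independent priors on $I_a$ and $[-1,1]$, with squared-cosine densities vanishing at the endpoints. These have finite Fisher information. Let $E$ now include the prior. We may assume that $E(\hat\theta_i-\theta_i^B)^2<\infty$.

Let $S_\psi$ and $S_\beta$ be the derivatives in $\psi$ and $\beta$ of the log joint density of the parameters and the enlarged data. For fixed data, $\partial_\psi\theta_i^B=D_i\varepsilon_i/s_i^2$ and $\nabla_\beta\theta_i^B=(D_i/s_i)x_i$. Integration by parts gives
$$E[(\hat\theta_i-\theta_i^B)\varepsilon_iS_\psi]=E(D_i/s_i),\qquad E[(\hat\theta_i-\theta_i^B)S_\beta]=x_iE(D_i/s_i).$$
Define
$$\Xi=\frac{D_i}{s_i}\Big\{\frac{\varepsilon_iS_\psi}{s_i\sum_jV_{ij}^{-1}}+x_i'(X'\Sigma^{-1}X)^{-1}S_\beta\Big\},\qquad g=g_{2i}+g_{3i}^*,$$
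with $s_i$, $V_{ij}$, $\Sigma$ and $g$ evaluated at $\psi_*$. Then $c/m\le g\le C/m$ and
$$E[(\hat\theta_i-\theta_i^B)\Xi]=g\{1+O(a^{-1})\}.$$

Each score is a sum of contributions from the prior, from area $i$, and from the other areas. For fixed $a$, the first two contribute $O(m^{-1})$ to $\Xi$ in $L^2$ norm. Given the parameters, $\varepsilon_i$ has mean zero and is independent of the other areas. The two remaining parts of $\Xi$ are therefore orthogonal, and (A.2) gives
$$E\Xi^2\le g\{1+C/a+o(1)\}.$$

By the Cauchy-Schwarz inequality, $E(\hat\theta_i-\theta_i^B)^2\ge g\{1-C/a-o(1)\}$. On $I_a$ we have $g_{2i}+g_{3i}^*=g\{1+O(a^{-8})\}$. So (A.1) yields
$$m\,E\big\{(\hat\theta_i-\theta_i)^2-MSPE_i^*(\psi)\big\}\ge-C/a-o(1),\tag{A.3}$$
uniformly in $i$ and $\hat\theta_i$. A supremum is at least a prior average. Let $m\to\infty$ and then $a\to\infty$. ∎

### *An expansion for one area*

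Write
$$\phi_\tau(y)=\frac{y}{1+\tau y^2},\qquad q_\tau(y)=\min(\tau y^4,y^2).$$
Note that $q_\tau(y+y')\le16\{q_\tau(y)+q_\tau(y')\}$. From now on put $D=D_i$, $s=s_i$, $v=v_i$, $e=e_i$ and $\mu_k=Ee^k$.

**Lemma.** For non-random $0\le u\le1$, $0<\tau\le1$ and $\Delta\in\mathbb R$,
$$E\{e-u\phi_\tau(v+e-\Delta)\}^2=u^2E\phi_\tau(v)^2+(1-u)^2D+u^2\Delta^2+\tau\chi(u)+R,$$
where $\chi(u)=6u(1-2u)D\psi+2u(1-u)\mu_4$ and
$$|R|\le C\big[\tau\min\{1,(\tau M_m)^{1/2}\}+\tau^{1/2}\{\tau+\Delta^2+Eq_\tau(v)\}+q_\tau(\Delta)\big].$$

*Proof.* Put $f(z)=z/(1+z^2)$ and $h=f^2$. Each derivative of $f$ and $h$ is bounded. For fixed $y$, expand $e\phi_\tau(y+e)$ and $\phi_\tau(y+e)^2$ through $e^4$. The remainders are at most $C\min(\tau e^4,\tau^{3/2}|e|^5)$, and $E|e|^5\le(\mu_4M_m)^{1/2}$. With $z=\tau^{1/2}y$, and up to the first term in the bound for $R$, we obtain
$$E\{e-u\phi_\tau(y+e)\}^2=u^2\phi_\tau(y)^2+Dp_0(z)+\mu_3\tau^{1/2}p_1(z)+\mu_4\tau p_2(z).$$
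Here, since $f=z-z^3+\cdots$ and $h=z^2-2z^4+\cdots$, we have for all real $z$
$$\begin{aligned}
p_0&=1-2uf'+u^2h''/2=(1-u)^2+6u(1-2u)z^2+O\{\min(z^4,z^2)\},\\
p_1&=-uf''+u^2h'''/6=(6u-8u^2)z+O(z^2),\\
p_2&=-uf'''/3+u^2h''''/24=2u(1-u)+O(z^2).
\end{aligned}$$
Substitute $y=v-\Delta$ and average over $v$. Use $Ey=-\Delta$, $Ey^2=\psi+\Delta^2$ and $\tau|\Delta|\le\tau^{1/2}(\tau+\Delta^2)$. The three terms in $p_0,p_1,p_2$ then give $(1-u)^2D+\tau\chi(u)$, with an error within the stated bound.

It remains to expand $E\phi_\tau(v-\Delta)^2$ in $\Delta$. We have
$$|(\phi_\tau^2)'(y)-2y|\le C|y|\{\tau q_\tau(y)\}^{1/2},\qquad |(\phi_\tau^2)''(y)-2|\le C\min(1,\tau y^2).$$
Since $Ev=0$, Taylor's theorem and the Cauchy-Schwarz inequality give
$$E\phi_\tau(v-\Delta)^2=E\phi_\tau(v)^2+\Delta^2+O\big[|\Delta|\{\tau Eq_\tau(v)\}^{1/2}+\tau\Delta^2+q_\tau(\Delta)\big].$$
This error is also within the stated bound. ∎

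### *Proof of Result 2*

Put
$$G=E\min(v^4/m,\,v^2)\le\psi,\qquad \Gamma=G+m^{-1}.$$
Over $\mathcal P$, the quantity $G$ need not be $O(m^{-1})$. We shall show that all approximation errors are $O(m^{-1/20}G)+o(m^{-1})$, while the predictor gains at least $c\eta G$.

*Step 1: the pilot estimators.* Let $Z=\sum c_j\varepsilon_j$ be a sum over $k$ areas, with non-random $|c_j|\le C/k$. Split $v_j$ into the centred versions of $v_j1\{v_j^2\le m\}$ and $v_j1\{v_j^2>m\}$. The first has fourth moment at most $16mG$, and the second has variance at most $G$. Collecting the second parts in $Z_2$, and using $m\Gamma\ge1$, we get
$$Z=Z_1+Z_2,\qquad EZ_1^4\le Cm\Gamma/k^2,\qquad EZ_2^2\le C\Gamma/k.\tag{A.4}$$

Let $\delta_j=x_j'(\tilde\beta-\beta)$ and $\delta=\max_j|\delta_j|$. Applying (A.4) with $k=n$ to the coordinates of $\tilde\beta-\beta$ gives
$$E\min(\delta^4,1)\le Cm^{-1/2}\Gamma,\qquad P(\delta>m^{-1/10})\le Cm^{-1/10}\Gamma.\tag{A.5}$$

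Next, $\sum_A\tilde r_j^2=\sum_A\varepsilon_j^2-\sum_A\delta_j^2$, and $E\sum_A\delta_j^2\le C$. The variables $2v_je_j+e_j^2$ have bounded variance. Splitting $v_j^2$ at $m$ therefore gives
$$E|\tilde\psi-\psi|\le C\{(m\Gamma/n)^{1/2}+\Gamma\}\le Cn^{-1/2}m\Gamma .$$
Define
$$\rho=m^{-1/20}\Gamma+\delta^4+m^{-1}|\tilde\psi-\psi|+m^{-1}(M_m/m)^{1/2}.$$
We have shown that
$$E\big[\rho\,1\{\delta\le m^{-1/10}\}\big]\le Cm^{-1/20}G+o(m^{-1}).\tag{A.6}$$

From here until the last paragraph of Step 5, expectations and probabilities are conditional on the pilot data. Whatever the value of $\tilde\psi$, we have $c/m\le w_j\le C/m$. Also, $\Delta=x_i'(\hat\beta-\beta)$ is a linear form in $(\varepsilon_j)_{j\in J}$ with coefficients $O(m^{-1})$. Since $|\hat\theta_i^H-\theta_i|\le|e|+|r_i|$, the conditional MSPE is bounded. By (A.5), we may restrict attention to $\delta\le m^{-1/10}$.

We also have
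$$\frac{D^2}{s^3}\sum_{J}w_j^2V_{ij}(\psi)=g_{3i}^*+O(\rho),\qquad \frac{D^2}{s^2}E\Delta^2=g_{2i}+O(\rho).\tag{A.7}$$
Indeed, all four main terms are $O(m^{-1})$, which settles the case $|\tilde\psi-\psi|>1$. Otherwise, using $\tilde\psi$ for $\psi$ changes each weight by a factor $1+O(|\tilde\psi-\psi|)$. Omitting $n+1$ areas changes the resulting variances by a factor $1+O(n/m)$.

*Step 2: the truncated variance estimator.* Put $\bar v=\min(|v|,L)$ and
$$\psi_0=E\bar v^2,\quad \nu=E\bar v^4,\quad b=\psi-\psi_0,\quad s_0=\psi_0+D,\quad u_0=D/s_0,\quad \nu_*=3\psi^2+\psi D\kappa_{ei}.$$
Since $L^2\le m$, we have $\nu/m\le\min(G,Cm^{-1/4})$ and
$$E\big[|v|^k1\{|v|>L/8\}\big]\le CmG/L^{4-k},\qquad k=0,1,2.$$
Together with $P(|e_j|>L/8)\le CL^{-4}$, this gives
$$b/m=O(\rho),\qquad L^{-2}P(N^c)\le Cm^2\Gamma/L^6=O(\rho).\tag{A.8}$$
In particular, $\psi_0$ and $\psi$ may be interchanged in the smooth terms of order $m^{-1}$ below.

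For $j\in J$ write $\tilde r_j=v_j+d_j$, where $d_j=e_j-\delta_j$, and put $H_j=\min(\tilde r_j^2,L^2)$. The difference $H_j-\bar v_j^2-2v_jd_j-d_j^2$ vanishes unless $\max(|v_j|,|d_j|)>L/2$. Its absolute value is at most $4|v_jd_j|+2d_j^2$. Hence
$$EH_j=\psi_0+D_j+O(\delta^2+m^{-1/8}G+m^{-3/4}).\tag{A.9}$$
The remainder in (A.9) is $O(m^{-1/8})$, and its square is $O(\delta^4+m^{-1/4}\Gamma)$.

For the second moment, use
$$H_j^2\le(v_j+d_j)^41\{|v_j|\le L\}+L^41\{|v_j|>L\}.$$
Expand the fourth power, noting that $|E[v1\{|v|\le L\}]|\le\psi/L$, $E\bar v^3\le1+\nu$ and $|Ed_j|\le\delta$. This gives
$$EH_j^2\le\nu+6\psi_0D_j+(\kappa_{ej}+3)D_j^2+Cm^{-1/10}(1+\nu).$$

Let $U=\sum_Jw_j(H_j-D_j)-\psi_0$, so that $|\hat\psi-\psi_0|\le|U|$. Subtracting $(EH_j)^2$ and using (A.8), (A.9) and (2), we obtain
$$EU^2\le\sum_Jw_j^2V_{ij}(\psi)+W(\nu-\nu_*)+O(\rho).\tag{A.10}$$

The same calculation gives $\mathrm{var}(U)\le C\min(\Gamma,m^{-1/4})$. The independent summands of $U$ are bounded by $Cm^{-1/4}$, so $E(U-EU)^4\le Cm^{-1/4}\mathrm{var}(U)$. Cauchy-Schwarz then gives $E|U-EU|^3\le Cm^{-1/8}\Gamma$. Including the bias (A.9), we have
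$$EU^2\le C\min(\Gamma+\delta^4,\ m^{-1/4}),\qquad E|U|^3=O(\rho).\tag{A.11}$$

*Step 3: applying the Lemma.* Put $\hat s=\hat\psi+D$, $u=D/\hat s$ and $t=(1+\eta)W/2$. Then
$$\hat\theta_i^H-\theta_i=e-u\phi_\tau(v+e-\Delta),$$
where $\tau=t/\hat s\le C/m$ on $N$ and $\tau=L^{-2}$ on $N^c$. The triple $(u,\tau,\Delta)$ is independent of $(v,e)$, so the Lemma applies conditionally on it.

The remainder satisfies $E|R|=O(\rho)$. For its first term, use $\tau\le C/m$ on $N$ and (A.8) on $N^c$. For the second, $\tau\le L^{-2}$ gives the bound $L^{-3}+L^{-1}E\Delta^2+mG/L^3$. For the third, (A.4) gives $Eq_1(\Delta)\le C\Gamma/m$.

Since $|u-u_0|\le C\min(|U|,1)$, (A.4) and (A.11) give
$$E\big[|u^2-u_0^2|\Delta^2\big]\le C(EU^2)^{1/2}(\Gamma/m)^{1/2}+C\Gamma/m=O(\rho).$$
Thus $E(u^2\Delta^2)=g_{2i}+O(\rho)$, by (A.7).

Direct substitution gives $\chi(D/s)=2(D/s)^2\nu_*$. On $N$, the quantity $\tau\chi(u)$ is a function of $\hat s\ge D$ with derivative $O(m^{-1})$. Hence, by (A.8) and (A.11),
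$$E\{\tau\chi(u)\}=(1+\eta)WD^2\nu_*/s_0^3+O(\rho).$$

Let $E_v$ denote expectation over $v$ alone, and put $T=u^2\{E_v\phi_\tau(v)^2-\psi_0\}$. Completing the square gives
$$u^2E_v\phi_\tau(v)^2+(1-u)^2D=g_{1i}(\psi_0)+s_0(u-u_0)^2+T,$$
where
$$s_0(u-u_0)^2=\frac{D^2}{s_0^3}(\hat\psi-\psi_0)^2+O(|U|^3).$$
Collecting terms and using (A.7) and (A.10), we find
$$E(\hat\theta_i^H-\theta_i)^2\le g_{1i}(\psi_0)+g_{2i}+g_{3i}^*+\frac{WD^2}{s_0^3}(\nu+\eta\nu_*)+ET+O(\rho).\tag{A.12}$$

*Step 4: cancellation of the fourth moment.* Put $\tau_0=t/s_0$ and
$$b_1=E\frac{(v^2-L^2)_+}{(1+\tau_0v^2)^2}\le b .$$
Since $\bar v\le L$,
$$E\phi_{\tau_0}(\bar v)^2-\psi_0=-2\tau_0\nu+O(m^{-1/4}G)=O(G).\tag{A.13}$$

On $N$ we have $T=D^2\hat s^{-2}\{b-\Phi(t/\hat s)\}$, where $\Phi(\tau)=E[v^2\{1-(1+\tau v^2)^{-2}\}]$. The function $\Phi$ is increasing and concave, with $\Phi(0)=0$. Hence $0\le\tau\Phi'(\tau)\le\Phi(\tau)\le CG$ for $\tau\le C/m$. Replacing $\hat s$ by $s_0$ therefore changes $T$ by at most $C(b+G)|U|$. Moreover,
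$$E\phi_{\tau_0}(v)^2\le E\phi_{\tau_0}(\bar v)^2+b_1 .$$

On $N^c$ we have $\tau=L^{-2}\ge\tau_0$, and $|\phi_\tau|$ is largest at $\pm L$. So
$$\phi_\tau(v)^2\le\phi_\tau(\bar v)^2\le\phi_{\tau_0}(\bar v)^2 .$$
By (A.13), replacing $u$ by $u_0$ in the resulting bound for $T$ costs at most $CG|U|$.

Since $G\,E|U|=O(\rho)$, the two cases give
$$ET\le-2u_0^2\tau_0\nu+u_0^2b_1P(N)+Cb\,E|U|+O(\rho).\tag{A.14}$$
Now $2u_0^2\tau_0=(1+\eta)WD^2/s_0^3$ and $g_{1i}(\psi)-g_{1i}(\psi_0)=u_0^2b/(1+b/s_0)$. Thus (A.12) becomes
$$E(\hat\theta_i^H-\theta_i)^2-MSPE_i^*(\psi)\le-\frac{\eta WD^2}{s_0^3}(\nu-\nu_*)-u_0^2Q+Cb\,E|U|+O(\rho),\tag{A.15}$$
where
$$Q=\frac{b}{1+b/s_0}-b_1P(N).$$

*Step 5: large random effects.* Let $\lambda=mP(|v|>L)$. We have $y/(1+\tau_0y)^2\le1/(4\tau_0)$ for $y\ge0$. Also $\tau_0\ge1/(2ms_0)$, because $W\ge1/m$. Hence
$$b_1/s_0\le\min(\lambda/2,\,C).$$
The event $N$ fails if $|v_j|>L$ and $|d_j|\le L/2$ for some $j\in J$. Since $|J|/m\to1$ and $P(|d_j|\le L/2)\to1$ uniformly, we have $P(N)\le\exp(-3\lambda/4)$.

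The function $\{1+\min(\lambda/2,C)\}^{-1}-\exp(-3\lambda/4)$ is continuous and positive for $\lambda>0$. It has slope $1/4$ at zero and a positive limit at infinity, so it is at least $c\min(\lambda,1)$. Also, $y/(1+y/s_0)$ has derivative at least $c$ on $[0,\psi_2]$. Adding and subtracting $b_1/(1+b_1/s_0)$ in $Q$ gives $Q\ge c\{b-b_1+b_1\min(\lambda,1)\}$. With a smaller $c$, therefore,
$$Q\ge c\{b-b_1+b\min(\lambda,1)\}.\tag{A.16}$$

We next dispose of the term $Cb\,E|U|$ in (A.15).

- If $\lambda>m^{-1/10}$, then (A.11) bounds it by $Cbm^{-1/8}$. For large $m$ this is absorbed by the contribution of $b\min(\lambda,1)$ to $u_0^2Q$.
- If $\lambda\le m^{-1/10}$, split $v^2$ at $m$ and use Cauchy-Schwarz to get $b\le(\lambda G)^{1/2}+G$. Then (A.11) gives
$$b\,E|U|\le\lambda^{1/2}(G+EU^2)+G\,E|U|=O(\rho).$$

Finally,
$$G\le C(\nu/m+b-b_1).\tag{A.17}$$
Indeed, $v^4\le4\bar v^4$ when $v^2\le2L^2$, while for $v^2>2L^2$,
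$$(v^2-L^2)\{1-(1+\tau_0v^2)^{-2}\}\ge c\min(v^4/m,\,v^2).$$
By (A.15)–(A.17), the conditional MSPE exceeds $MSPE_i^*(\psi)$ by at most $-c\eta G+C\eta/m+C\rho$.

Average over the pilot data, using (A.5), (A.6) and the boundedness of the conditional MSPE. Since $P(\delta\le m^{-1/10})\to1$, we obtain unconditionally
$$E(\hat\theta_i^H-\theta_i)^2-MSPE_i^*(\psi)\le(Cm^{-1/20}-c\eta)G+o(m^{-1}),$$
uniformly in $i$ and over $\mathcal P$. As $\eta=1/\log m$, the coefficient of $G$ is eventually negative. This proves (i).

*Proof of (ii).* With bounded sixth moments, we have
$$\Gamma=O(m^{-1}),\qquad \nu=Ev^4+o(1),\qquad b=O(L^{-4})=o(m^{-1}),\qquad P(N^c)=O(mL^{-6})=o(m^{-1}).$$
Only three one-sided bounds entered (A.12) and (A.14). Each is now an equality to the required order.

- We have $EH_j^2=E\tilde r_j^4+O(L^{-2})$, so (A.10) is an equality up to $O(\rho)+o(m^{-1})$.
- We have $\hat\psi-\psi_0=U$ unless $|U|>\psi_0$. So $0\le U^2-(\hat\psi-\psi_0)^2\le|U|^3/\psi_0$, and $\psi_0\ge\psi_1/2$.
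- The variable $T$ is bounded, and on $N$ it equals $u^2\{b-2\tau Ev^4+O(\tau^2)\}$. So $ET=-2u_0^2\tau_0\nu+o(m^{-1})$.

The conditional MSPE therefore equals
$$MSPE_i^*(\psi)-\eta WD^2(\nu-\nu_*)/s_0^3+O(\rho)+o(m^{-1}).$$
Since $\eta\to0$, averaging over the pilot data proves (ii). ∎

### *Proof of Result 3*

In the balanced case $V_{ij}=2s^2+sD\kappa_e$, where $s=\psi+D$. Therefore
$$\sum_{i=1}^m(g_{2i}+g_{3i}^*)=\frac{D^2}{s}\Big(p+2+\frac{D\kappa_e}{s}\Big)=:F(\psi),$$
and $F$ is continuous and decreasing. Summing Result 2(i) over $i$ shows that the upper limit is at most $F(\psi_1)$.

In this case the family and the prior in the proof of Result 1 do not depend on $i$. We may therefore sum (A.3) over $i$. Letting $m\to\infty$ and then $a\to\infty$ shows that the lower limit is at least $F(\psi_*)$. Now let $\psi_*\downarrow\psi_1$. ∎

## REFERENCES

Akyol, E., K. Viswanatha, and K. Rose (2012). On conditions for linearity of optimal estimation. *IEEE Transactions on Information Theory 58*, 3497–3508.

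Chen, S., P. Lahiri, and J. N. K. Rao (2024). Mean squared prediction error estimators of EBLUP of a small area mean under a semi-parametric Fay-Herriot model. arXiv:2409.16409.

Datta, G. S. and P. Lahiri (2000). A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems. *Statistica Sinica 10*, 613–627.

Datta, G. S., J. N. K. Rao, and D. D. Smith (2005). On measuring the variability of small area estimators under a basic area level model. *Biometrika 92*, 183–196.

Efron, B. and C. Morris (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II: The empirical Bayes case. *Journal of the American Statistical Association 67*, 130–139.

Efron, B. and C. Morris (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *Journal of the American Statistical Association 68*, 117–130.

Fay, R. E. and R. A. Herriot (1979). Estimates of income for small places: an application of James-Stein procedures to census data. *Journal of the American Statistical Association 74*, 269–277.

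Forster, J. and M. K. Warmuth (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences 64*, 76–102.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli 1*, 59–79.

Hirose, M. Y. and P. Lahiri (2018). Estimating variance of random effects to solve multiple problems simultaneously. *The Annals of Statistics 46*, 1721–1741.

Kubokawa, T., S. Sugasawa, H. Tamae, and S. Chaudhuri (2021). General unbiased estimating equations for variance components in linear mixed models. arXiv:2105.07563.

Lahiri, P. and J. N. K. Rao (1995). Robust estimation of mean squared error of small area estimators. *Journal of the American Statistical Association 90*, 758–766.

Malinovsky, Y. and Y. Rinott (2010). Prediction of ordered random effects in a simple small area model. *Statistica Sinica 20*, 697–714.

Polyanskiy, Y. and Y. Wu (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

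Prasad, N. G. N. and J. N. K. Rao (1990). The estimation of the mean squared error of small-area estimators. *Journal of the American Statistical Association 85*, 163–171.

Rao, J. N. K. and J. S. Rao (2026). Inferential issues in model-based small area estimation: some history and selective recent advances. arXiv:2611.04281.

Schwarz, G. (1987). A minimax property of linear regression. *Journal of the American Statistical Association 82*, 220.

Table 1. *The minimax term $mg_{3i}^*$, and the supremum over $\kappa_v\ge-2$ of $m(g_{3i}+2g_{4i})$ for the PR and FH methods, with $\psi=1$. Entries are computed from (3) and (4).*

| Design | $\kappa_e$ | Minimax | PR | FH |
|---|---|---|---|---|
| Balanced | 0 | 1.00 | 1.25 | 1.25 |
| Balanced | 6 | 2.50 | 3.50 | 3.50 |
| Unbalanced, $G_1$ | 0 | 0.69 | 1.32 | $\infty$ |
| Unbalanced, $G_1$ | 6 | 2.95 | 5.73 | $\infty$ |
| Unbalanced, $G_5$ | 0 | 0.108 | 0.206 | 0.187 |
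| Unbalanced, $G_5$ | 6 | 0.171 | 0.395 | 0.316 |
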